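# The Exact Step-Size Threshold for Inverse-Strongly Accretive Systems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $X$ be a nonzero real Banach space and let $S(X)\in[1,\infty]$ be its best constant of 2-uniform smoothness. We study the iteration $x_{n+1}=x_n-\lambda Bx_n$ for $\alpha$-inverse-strongly accretive mappings $B$ that have a zero and act on closed subspaces of $\ell_2(X)$. We prove that the iterates are bounded for all such $B$ if and only if $\lambda\le 2\alpha/S(X)$, and that a single mapping defeats all larger steps. Thus stability of the iteration characterizes 2-uniform smoothness and determines its constant. The mapping can be defined on all of $\ell_2(X)$ when $X$ is a plane with a positively curved $C^2$ norm. The construction also gives a mapping on all of $\ell_p$, $1<p<2$, for which every constant step produces an unbounded orbit. For linear mappings, in contrast, every step $\lambda<2\alpha$ is stable in every Banach space.

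## 1 Introduction and Formulation

Let $C$ be a nonempty closed convex subset of a real Banach space $Y$, and let $\alpha>0$. A mapping $B:C\to Y$ is *$\alpha$-inverse-strongly accretive* if, for all $x,y\in C$, some normalized duality functional $j(x-y)$ satisfies
$$\langle Bx-By,j(x-y)\rangle\ge\alpha\|Bx-By\|^2. \tag{1.1}$$
Such a mapping is $1/\alpha$-Lipschitz, and $I-B$ is called a *strict pseudo-contraction*. Given two such mappings and $\lambda,\mu>0$, the general system of nonlinear variational inequalities (GSNVI) asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle\lambda B_1y^*+x^*-y^*,j(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu B_2x^*+y^*-x^*,j(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases} \tag{1.2}$$
Algorithms for one inequality were given by Aoyama, Iiduka and Takahashi [2], and for (1.2) by Yao et al. [14] and in the chapter [1], which is our starting point. All of them assume that the space is 2-uniformly smooth, for the following reason.

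Let $S(Y)\in[1,\infty]$ be the least $S$ such that
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2S\|y\|^2,\qquad\forall x,y\in Y.$$
The space is 2-uniformly smooth exactly when $S(Y)<\infty$. In that case $\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+S(Y)\|y\|^2$ (see Xu [13]), and (1.1) gives
$$\|(I-\lambda B)x-(I-\lambda B)y\|^2\le\|x-y\|^2-\lambda\big(2\alpha-\lambda S(Y)\big)\|Bx-By\|^2. \tag{1.3}$$
So $I-\lambda B$ is nonexpansive for $0\le\lambda\le2\alpha/S(Y)$. With the customary notation $S(Y)=2\kappa^2$, this is the restriction $\lambda\le\alpha/\kappa^2$.

It is natural to ask whether the iteration itself needs these restrictions. Browder and Petryshyn [3] and Marino and Xu [10] proved weak convergence for strict pseudo-contractions in Hilbert spaces. Marino and Xu asked for an extension to the setting of Reich's theorem [11], namely uniformly convex spaces with a Fréchet differentiable norm. Zhou [15] treated 2-uniformly smooth spaces. Chidume and Shahzad [6] and Cholamjiak and Suantai [7] imposed other conditions on the norm, and Sipoş [12] showed that a variant of the latter condition again characterizes 2-uniform smoothness. The counterexample of Chidume and Mutangadura [5] concerns a pseudo-contraction that is not strict.

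Our purpose is to determine the exact range of stable steps in $\ell_2(X)$, the natural space for systems with countably many unknowns in $X$. Note that $S(\ell_2(X))=S(X)$. Theorem 3.1 shows that, for mappings on closed subspaces of $\ell_2(X)$, the bound $2\alpha/S(X)$ is exact for **every** nonzero $X$.

Failure of nonexpansiveness does not suffice to prove this. Indeed, Theorem 3.3 shows that for linear $B$ the operator $I-\lambda B$ is power-bounded for $0<\lambda<2\alpha$, whatever the norm. We therefore use a nonlinear chain of blocks. In each block a small wave travels around a point where the curvature of the norm is close to $S(X)$. Almost all of its dissipation beyond the amount required by (1.1) is passed to the next, much slower block. When $\lambda S(X)>2\alpha$, the explicit steps add more than (1.1) removes, and the amplitude grows by a fixed factor from block to block.

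## 2 Some Basic Results

A *regular plane* is a two-dimensional real normed space whose squared norm is $C^2$ away from $0$, with positive definite Hessian. Throughout this section, $(F,s)$ is of one of two kinds:

- **(I)** $F$ is a regular plane and $s=2$;
- **(II)** $F=\ell_s^2$ and $1<s<2$.

On $F$ and its finite $\ell_s$-sums, let $J$ be the derivative of $\varphi=\|\cdot\|^s/s$, so that $j(x)=\|x\|^{2-s}Jx$. For $x,h\in F$, put
$$D(x,h)=\varphi(x+h)-\varphi(x)-\langle h,Jx\rangle,\qquad W(x,h)=\|h\|^2\Big(\frac{\|x\|^s+\|x+h\|^s}{2}\Big)^{1-2/s},$$
with $W(0,0)=0$. There is $c_0>0$ such that
$$D(x,h)\ge c_0W(x,h). \tag{2.1}$$
In case (I), this holds because $\varphi''$ is homogeneous of degree zero and positive definite. In case (II), it follows from $D(x,h)=(s-1)\sum_ih_i^2\int_0^1(1-t)|x_i+th_i|^{s-2}dt$.

We use Hölder's inequality in the form
$$\Big(\sum b_i^s\Big)^{2/s}\Big(\sum m_i^s\Big)^{1-2/s}\le\sum b_i^2m_i^{s-2}\qquad(b_i\ge0,\ m_i>0). \tag{2.2}$$
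Indices with $b_i=m_i=0$ may be omitted, and sums may be replaced by averages or integrals.

In case (I), Taylor's formula shows that $S(F)$ is the maximum of $\varphi''(d)(v,v)$ over unit vectors $d,v$. In case (II), for $d_1,d_2>0$ and $v=(0,1)$, the value $\varphi''(d)(v,v)=(s-1)d_2^{s-2}$ is unbounded, so $S(F)=\infty$.

Fix $\alpha>0$ and $\lambda_*$ with $2\alpha/S(F)<\lambda_*\le1$. Choose unit vectors $d,v$, with $d_1,d_2>0$ in case (II), such that
$$H:=\varphi''(d),\qquad M:=H(v,v)>2\alpha/\lambda_*.$$
Then fix $\beta,\beta'$ and $\varepsilon\in(0,1/4]$ with
$$\alpha<\beta<\beta'<\frac{\lambda_*M}{2},\qquad\varepsilon\beta\le\frac{c_0}{2},\qquad\frac{\beta c_0}{c_0-\varepsilon\beta}<\beta'. \tag{2.3}$$

The first lemma provides the coupling between consecutive blocks. For $\tau\ge1$, $r\ge0$ and $w\in\mathbb R$, define a truncation of the perspective function $r^s/w^{s-1}$ by
$$\Phi(r,w)=\max_{0\le t\le\tau}\{st^{s-1}r-(s-1)t^sw\}\ge0.$$
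For $w\ge0$, the maximum is attained at $t=\min\{r/w,\tau\}$, read as $\tau$ when $w=0$. Hence, for $w\ge0$,
$$\Phi(r,w)\le s\tau^{s-1}r,\qquad w^{s-1}\Phi(r,w)=r^s\ \text{ if }r\le\tau w,\qquad\Phi(r,w)\ge\tau^{s-1}r\ \text{ if }r>\tau w. \tag{2.4}$$
Below, $\Delta$ denotes the difference of a quantity at two arguments.

**Lemma 2.1.** *There is a closed convex cone $K\subset F$, with $d$ in its interior, that has the following property. For every $\delta>0$ and $\tau\ge1$ there are $c,L>0$ and positively homogeneous mappings $P_e:[0,\infty)\times F\to F$, indexed by $e\in K$ with $1/2\le\|e\|\le2$, such that:*

(a) *$P_e(r,we)=\Phi(r,w)e$ for $r,w\ge0$;*

(b) *$P_e(0,x)=0$ and $x+hP_e(r,x)\in K$ for $x\in K$, $r\ge0$ and $0\le h\le1/(2\tau^2)$;*

(c) *$\|\Delta P_e\|\le L(|\Delta r|+\|\Delta x\|)$;*

(d) *$\langle\Delta P_e,J\Delta x\rangle+c\|\Delta P_e\|^s\le(1+\delta)\|e\|^s|\Delta r|^s$.*

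*Proof.* It suffices to treat unit vectors $e$ and then set $P_e(r,x)=P_{e/\|e\|}(\|e\|r,x)$.

*Case (II).* Let $K$ be the nonnegative quadrant and put
$$P_e(r,x)=\big(\Phi(e_1r,x_1),\Phi(e_2r,x_2)\big).$$
Properties (a)–(c) are immediate. Comparing the maximizers at two arguments and using the intermediate value theorem, we obtain $\Delta\Phi=st^{s-1}\Delta r-(s-1)t^s\Delta w$ for some $t\in[0,\tau]$. Put $b=t|\Delta w|$. Then $|\Delta\Phi|\le2\tau^{s-1}(|\Delta r|+b)$, and Young's inequality gives
$$\Delta\Phi\,|\Delta w|^{s-1}\operatorname{sgn}\Delta w\le s|\Delta r|b^{s-1}-(s-1)b^s\le(1+\delta/2)|\Delta r|^s-c_1b^s$$
with $c_1=c_1(\delta,s)>0$. Summing over the two coordinates proves (d) for small $c$.

*Case (I).* There are $m_0,L_0>0$ with
$$\langle x-y,Jx-Jy\rangle\ge m_0\|x-y\|^2,\qquad\|Jx-Jy\|\le L_0\|x-y\|.$$
Choose $\sigma>0$ so small that
$$4\sigma L_0\rho(|\chi|+L_0\rho)\le\tfrac12(\chi^2+m_0\rho^2)\qquad(\chi\in\mathbb R,\ \rho\ge0).$$
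For a unit vector $e$, write $x=we+y$ with $w=\langle x,Je\rangle$, so that $\langle y,Je\rangle=0$. Take $K$ around $d$ so narrow that $\|y\|\le\sigma w$ whenever $e,x\in K$. On $[0,\infty)\times K$, put $t=\min\{r/w,\tau\}$ and
$$P^0(r,x)=(2tr-t^2w)e-2t^2y=(2tr+t^2w)e-2t^2x.$$
This mapping is continuous and positively homogeneous. The two expressions give (a) and (b).

Along a segment with velocity $(\dot r,\dot x)$, the mapping $P^0$ is piecewise $C^1$. On each piece either $\dot t=0$, or $r=tw$ and $w\dot t=\dot r-t\dot w$. Therefore
$$\dot P^0=(2t\dot r-t^2\dot w)e-2t^2\dot y-4t\dot ty=2t\dot re-t^2\dot x-t^2\dot y-4t\dot ty. \tag{2.5}$$
Put $\psi=J\dot x-\dot wJe$, $\chi=\dot r-t\langle e,J\dot x\rangle$ and $\rho=t\|\dot y\|$. Then
$$\|\psi\|\le L_0\|\dot y\|,\qquad\langle\dot y,\psi\rangle\ge m_0\|\dot y\|^2,$$
$$|\dot r-t\dot w|\le|\chi|+L_0\rho,\qquad|\dot t|\,\|y\|\le\sigma(|\chi|+L_0\rho).$$
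Since $|\langle e,J\dot x\rangle|\le\|\dot x\|$, the second expression in (2.5) yields
$$\langle\dot P^0,J\dot x\rangle\le\dot r^2-\chi^2-m_0\rho^2+4\sigma L_0\rho(|\chi|+L_0\rho)\le\dot r^2-\tfrac12(\chi^2+m_0\rho^2).$$
The first expression yields $\|\dot P^0\|\le C_1\tau(|\dot r|+|\chi|+\rho)$, with $C_1$ depending only on $F$. Integration along the segment and Jensen's inequality prove (c) and (d) for $P^0$, with some $c'>0$ in place of $c$.

It remains to extend $P^0$. Every nonempty closed convex subset of a normed plane is a nonexpansive retract [9]. In a uniformly smooth space, a nonexpansive retract is a sunny nonexpansive retract [4]. Hence there is a nonexpansive retraction $\Pi:F\to K$ characterized by
$$\langle x-\Pi x,J(z-\Pi x)\rangle\le0,\qquad\forall z\in K.$$
This characterization shows that $\Pi$ is positively homogeneous. Put
$$P_e(r,x)=P^0(r,\Pi x)-\Lambda(x-\Pi x),\qquad\Lambda m_0=1+\frac{L_0^2}{2c'}.$$
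Let $g=\Delta[P^0(r,\Pi x)]$ and $u=\Delta x-\Delta(\Pi x)$. The characterization gives $\langle u,J\Delta(\Pi x)\rangle\ge0$, so $\langle u,J\Delta x\rangle\ge m_0\|u\|^2$. Thus
$$\begin{aligned}\langle g-\Lambda u,J\Delta x\rangle&\le(1+\delta)|\Delta r|^2-c'\|g\|^2+L_0\|g\|\|u\|-\Lambda m_0\|u\|^2\\&\le(1+\delta)|\Delta r|^2-\tfrac{c'}2\|g\|^2-\|u\|^2.\end{aligned}$$
This proves (d) for small $c$. Properties (a)–(c) are inherited from $P^0$. $\square$

The next lemma bounds the surplus dissipation from below. It is essential that the bound holds for all $x$ and $h$.

**Lemma 2.2.** *There are $t_0,C_2>0$ such that, for $|t|\le t_0$ and all $x,h\in F$,*
$$D(x,h)-\varepsilon\beta W(x,h)\ge tH(v,h)-t^2\Big(\frac M2+\varepsilon\beta'+C_2\|x-d\|\Big).$$

*Proof.* Put $\Psi=tH(v,h)-D(x,h)+\varepsilon\beta W(x,h)$. We may assume $\Psi>0$. By (2.1) and (2.3), $\frac{c_0}2W(x,h)\le tH(v,h)$. Hence
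$$\|h\|\le C_3|t|(\|x\|+\|h\|)^{2-s}\le C_3|t|(1+\|x\|+\|h\|).$$
For small $t$ it follows that
$$\|h\|\le2C_3|t|(1+\|x\|),\qquad\Psi\le C_4t^2(1+\|x\|). \tag{2.6}$$

Write $h=tu$. As $(x,t)\to(d,0)$, the vector $u$ stays bounded. Since $\varphi$ is $C^2$ near $d$, we have, uniformly in $u$,
$$\frac{\Psi}{t^2}=\frac M2-\frac12H(u-v,u-v)+\varepsilon\beta\|u\|^2+o(1).$$
By (2.1), $\frac12H(y,y)\ge c_0\|y\|^2$. The two middle terms therefore sum to at most
$$\max_{\rho\ge0}\{\varepsilon\beta(1+\rho)^2-c_0\rho^2\}=\frac{\varepsilon\beta c_0}{c_0-\varepsilon\beta}<\varepsilon\beta'.$$
This proves the assertion for small $t$ and $x$ in a fixed neighborhood of $d$. Outside that neighborhood, $1+\|x\|$ is bounded by a multiple of $\|x-d\|$, and (2.6) applies. $\square$

We now define one block. For $N\ge3$, let $E_N=F^N$ with norm $\|x\|^s=\mathbb E\|x_k\|^s$, where $\mathbb E$ is the average over $k\in\mathbb Z/N\mathbb Z$. Put
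$$(Ux)_k=x_{k-1},\quad\zeta=e^{2\pi i/N},\quad\omega=|1-\zeta|,\quad\gamma=\varepsilon\omega^2,\quad A=\varepsilon(I-U)+\gamma I,$$
and define
$$q(x)=\|x\|^s+\omega^{-2}\,\mathbb E\,(D-\varepsilon\beta W)(x_k,x_{k-1}-x_k).$$
The function $q$ is even and $s$-homogeneous, and $q(x)\ge\|x\|^s$. Since $\langle x-Ux,Jx\rangle=\mathbb ED(x_k,x_{k-1}-x_k)$, inequality (2.2) gives
$$\langle Ax,Jx\rangle\ge\gamma q(x)+\beta\|\varepsilon(I-U)x\|^2\|x\|^{s-2}\qquad(x\ne0). \tag{2.7}$$
We only use $N$ for which $\gamma\le1/4$. Then
$$\|I-\lambda A\|\le1-\lambda\gamma\qquad(0\le\lambda\le1). \tag{2.8}$$

**Lemma 2.3.** *There are $\delta\in(0,1]$ and $\Theta\ge1$, independent of $N$, such that each $E_N$ has a vector $e$ and a seminorm $\nu$ with the following properties:*

(a) *$e_k\in K$ and $1/2\le\|e_k\|\le2$ for all $k$, $\|e\|^s\le\Theta$, and $\|Ae\|\le\omega+2\gamma$;*

(b) *$\nu(x)\le2\|x\|$ and $(1+\delta)^2\Theta\,\nu(x)^s\le q(x)$ for all $x$;*

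(c) *if $\lambda_n\in[\lambda_*,1]$, $y_0=e$ and $y_{n+1}=(I-\lambda_nA)y_n$, then*
$$s\gamma\sum_{n\ge0}\lambda_n\nu(y_n)^s\ge(1+\delta)^s.$$

*Proof.* Let $a>0$ be small. For $z\in\mathbb C$ with $|z|\le a$, put
$$g_k=\operatorname{Re}(z\zeta^k),\qquad t_k=g_{k-1}-g_k,\qquad\xi(z)_k=d+g_kv.$$
All error terms below refer to $a\to0$ and are uniform in $N$ and $z$. We have
$$\mathbb Eg_k=0,\qquad\mathbb Eg_k^2=\omega^{-2}\mathbb Et_k^2=\frac{|z|^2}2,\qquad|t_k|\le\omega a,\qquad t_{k+1}-t_k=\omega^2g_k.$$
Taylor's formula gives
$$\|\xi(z)\|^s=1+\frac{sM}4|z|^2+o(a^2). \tag{2.9}$$

We first construct a seminorm whose $s$-th power lies below $q$. Write $\xi=\xi(z)$ and define the linear functional
$$\ell(y)=\mathbb E\big[s\langle y_k,J\xi_k\rangle+g_kH(v,y_k)\big].$$
For $x=\xi+y$, apply Lemma 2.2 with $t=t_k$ and $h=x_{k-1}-x_k=t_kv+y_{k-1}-y_k$. Summation by parts gives
$$q(x)\ge\|\xi\|^s+\ell(y)+\frac{|z|^2}2\Big(\frac M2-\varepsilon\beta'\Big)+\mathbb E\big[sD(\xi_k,y_k)-C_2a^2(\|y_k\|+a)\big].$$
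By (2.1), $D(\xi_k,y_k)$ is at least a fixed positive multiple of $\min\{\|y_k\|^2,\|y_k\|\}$. For small $a$, the last average is therefore at least $-C_5a^3$, whatever $y$ is. Consequently,
$$q(x)\ge\ell(x)-\ell(\xi)+m_z,\qquad m_z=1+b|z|^2+o(a^2),\qquad b=\frac{(s+1)M}4-\frac{\varepsilon\beta'}2>0,$$
where $m_z$ does not depend on $x$.

Put $\ell_0=\ell(\xi)-m_z=s-1+O(a)$. Since $q$ is even and homogeneous,
$$q(x)\ge\sup_{t>0}\{t^{s-1}|\ell(x)|-t^s\ell_0\}=\nu_z(x)^s,\qquad\nu_z(x):=\frac1s\Big(\frac{s-1}{\ell_0}\Big)^{1-1/s}|\ell(x)|.$$
Taking $t=1$ shows that $\nu_z(\xi)^s\ge m_z$. Also $\|\ell\|\le s+O(a)$. Thus, for small $a$, the seminorm $\nu_*=\sup_{|z|\le a}\nu_z$ satisfies
$$\nu_*\le2\|\cdot\|,\qquad\nu_*^s\le q,\qquad\nu_*(\xi(z))^s\ge1+b|z|^2-o(a^2). \tag{2.10}$$

Next, let $e=\xi(a)$. The sequence in (c) has the form $y_n=\pi_n\xi(z_n)$, where $\pi_0=1$, $z_0=a$ and
$$\pi_{n+1}=(1-\lambda_n\gamma)\pi_n,\qquad z_{n+1}=(1-\mu_n+\mu_n\bar\zeta)z_n,\qquad\mu_n=\frac{\lambda_n\varepsilon}{1-\lambda_n\gamma}\in[\lambda_*\varepsilon,1/3].$$
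We have $|1-\mu+\mu\bar\zeta|^2=1-\mu(1-\mu)\omega^2$. Hence $|z_n|\le a$, and Bernoulli's inequality gives
$$\pi_{n+1}^s\ge(1-s\lambda_n\gamma)\pi_n^s,\qquad\pi_{n+1}^s|z_{n+1}|^2\ge\big(1-(s+1-\lambda_*\varepsilon)\lambda_n\gamma\big)\pi_n^s|z_n|^2.$$
Since $\pi_n\to0$, telescoping these inequalities and using (2.10), we get
$$s\gamma\sum_n\lambda_n\nu_*(y_n)^s\ge\Theta':=1+\frac{sb}{s+1-\lambda_*\varepsilon}\,a^2-o(a^2).$$
By (2.9), $\Theta:=\sup_N\|\xi(a)\|^s=1+\frac{sM}4a^2+o(a^2)$. By (2.3),
$$\frac{sb}{s+1-\lambda_*\varepsilon}-\frac{sM}4=\frac{s\varepsilon(\lambda_*M-2\beta')}{4(s+1-\lambda_*\varepsilon)}>0.$$

Fix $a$ so small that $\Theta'>\Theta\ge1$ and (a) holds. Choose $\delta\in(0,1]$ with $\Theta'\ge(1+\delta)^{s+2}\Theta$. Then $\nu=((1+\delta)^2\Theta)^{-1/s}\nu_*$ satisfies (b) and (c). $\square$

Joining the blocks gives arbitrarily large amplification in finite dimensions.

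**Proposition 2.1.** *Let $(F,s)$ be of kind (I) or (II). Let $\alpha,R>0$, let $2\alpha/S(F)<\lambda_*\le\lambda^*<\infty$, and let $n_1\in\mathbb N$. There are a finite $\ell_s$-sum $Z$ of copies of $F$, a positively homogeneous Lipschitz mapping $B:Z\to Z$, a point $x_0$ with $\|x_0\|\le2$, an integer $\bar n\ge n_1$ and a number $c_*>0$ such that:*

(a) *$\langle Bx-By,j(x-y)\rangle\ge\alpha\|Bx-By\|^2+c_*\|x-y\|^2$ for all $x,y\in Z$;*

(b) *the iteration $x_{n+1}=x_n-\lambda_nBx_n$ satisfies $\|x_{\bar n}\|\ge R$ whenever $0\le\lambda_n\le\lambda^*$ for all $n$ and $\lambda_n\ge\lambda_*$ for $n\ge n_1$.*

*Proof.* Rescaling $B$, $\alpha$ and the steps reduces the assertion to $\lambda^*=1$. Call the step sequences in (b) *admissible*. Take $\delta$ from Lemma 2.3, put $\eta=\delta/16$, and choose $\tau\ge1$ with
$$(1+3\delta/4)^s-144\tau^{-s}\ge(1+\delta/2)^s. \tag{2.11}$$
Take $c,L$ from Lemma 2.1.

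Let $Z=E_{N_1}\oplus_s\cdots\oplus_sE_{N_m}$, where $m$ and the $N_i$ will be chosen below. Denote the data of block $i$ by $A_i,\gamma_i,q_i,\nu_i,e^i$, and put $P_i(r,x)_k=P_{e^i_k}(r,x_k)$. Define
$$(Bx)^1=A_1x^1,\qquad(Bx)^{i+1}=A_{i+1}x^{i+1}-\gamma_iP_{i+1}\big(\nu_i(x^i),x^{i+1}\big).$$
This mapping is Lipschitz and positively homogeneous. We require all $\gamma_i\le\gamma_0$, where $\gamma_0\le1/(4\tau^2)$ is fixed in the proof of (a).

(a) Let $h=x-y\ne0$. Let $p^{i+1}$ be the difference of the values of $P_{i+1}$ occurring in $Bx$ and $By$, and put $p^1=p^{m+1}=0$. Since $|\nu_i(x^i)-\nu_i(y^i)|\le\nu_i(h^i)$, Lemmas 2.1(d) and 2.3 give
$$\langle p^{i+1},Jh^{i+1}\rangle+c\|p^{i+1}\|^s\le\frac{q_i(h^i)}{1+\delta}\qquad(i<m). \tag{2.12}$$
Write $Bx-By=u+u'$, where $u^i=\varepsilon(I-U)h^i$ and $(u')^i=\gamma_ih^i-\gamma_{i-1}p^i$. Put
$$\Sigma=\sum_{i=1}^m\gamma_i\big(\|h^i\|^s+\|p^{i+1}\|^s\big),\qquad c_2=\min\Big\{c,\frac{\delta}{1+\delta}\Big\}.$$
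From (2.7), (2.12), (2.2) and $q_i\ge\|\cdot\|^s$, we obtain
$$\langle Bx-By,Jh\rangle\ge\beta\|u\|^2\|h\|^{s-2}+c_2\Sigma.$$
Moreover, $\|u'\|^s\le2\gamma_0^{s-1}\Sigma$ and $\|u'\|\le(1+3L)\gamma_0\|h\|$. Hence
$$\|u'\|^2\|h\|^{s-2}\le2(1+3L)\gamma_0\Sigma.$$
Finally, $\alpha\|u+u'\|^2\le\beta\|u\|^2+\frac{\alpha\beta}{\beta-\alpha}\|u'\|^2$. We can therefore fix $\gamma_0$, independently of $m$ and the $N_i$, so that
$$\langle Bx-By,Jh\rangle\ge\alpha\|Bx-By\|^2\|h\|^{s-2}+\frac{c_2}2\Sigma.$$
Since $\Sigma\ge(\min_i\gamma_i)\|h\|^s$, multiplication by $\|h\|^{2-s}$ proves (a).

(b) Start at $x_0=(e^1,0,\dots,0)$. The iteration reads
$$x^i_{n+1}=(I-\lambda_nA_i)x^i_n+f^i_n,\qquad f^1_n=0,\qquad f^{i+1}_n=\lambda_n\gamma_iP_{i+1}\big(\nu_i(x^i_n),x^{i+1}_n\big).$$
All coordinates remain in $K$. This follows from Lemma 2.1(b) and
$$x^i_{n+1}=\big(\tfrac12-\lambda_n\varepsilon-\lambda_n\gamma_i\big)x^i_n+\lambda_n\varepsilon Ux^i_n+\tfrac12(x^i_n+2f^i_n).$$
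Lemma 2.1(b),(c) then give $\|f^{i+1}_n\|\le2L\|x^i_n\|$. By (2.8) and induction on $i$,
$$\|x^i_n\|\le b^i_n,\qquad\sum_nb^i_n<\infty, \tag{2.13}$$
where $(b^i_n)_n$ depends neither on the admissible sequence nor on $N_{i+1},\dots,N_m$.

We choose $N_i$ and times $n_i\ge n_1$ inductively so that, for every admissible sequence, there is a number $w_i$ with
$$w_i\ge(1+\delta/2)^{i-1},\qquad\|x^i_{n_i}-w_ie^i\|+\sum_{n\ge n_i}\|f^i_n\|\le\eta. \tag{2.14}$$
For $i=1$, take $w_1=1$. Since $\|x^1_{n_1}-e^1\|\le n_1\|A_1e^1\|$, a sufficiently large $N_1$ works.

Assume (2.14) for $i$, and put $r_n=\nu_i(x^i_n)$. Define $y_{n_i}=e^i$ and $y_{n+1}=(I-\lambda_nA_i)y_n$ for $n\ge n_i$. The errors $\rho_n=\|x^i_n-w_iy_n\|$ satisfy
$$\rho_{n+1}\le(1-\lambda_n\gamma_i)\rho_n+\|f^i_n\|.$$
Thus $\sup_{n\ge n_i}\rho_n\le\eta$ and $\gamma_i\sum_{n\ge n_i}\lambda_n\rho_n\le\eta$. It follows that $r_n\le\bar r:=6w_i$ for $n\ge n_i$. By Lemma 2.3(c) and Minkowski's inequality,
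$$\Big(s\gamma_i\sum_{n\ge n_i}\lambda_nr_n^s\Big)^{1/s}\ge(1+\delta)w_i-4\eta\ge(1+3\delta/4)w_i. \tag{2.15}$$

Consider the scalar recursion
$$u_0=0,\qquad u_{n+1}=u_n+\lambda_n\gamma_i\Phi(r_n,u_n).$$
By (2.4) and (2.13), $(u_n)$ increases to a limit $w_{i+1}$. Both the bound on this limit and the convergence are uniform over admissible sequences.

If $r_n\le\tau u_n$, convexity and (2.4) give $u_{n+1}^s-u_n^s\ge s\lambda_n\gamma_ir_n^s$. Call the other indices $n\ge n_i$ *exceptional*. At an exceptional index,
$$u_n<\bar r/\tau,\qquad u_{n+1}-u_n\ge\lambda_n\gamma_i\tau^{s-1}r_n.$$
So the sum of $\lambda_k\gamma_ir_k$ over the exceptional indices preceding any given one is at most $\bar r\tau^{-s}$. The sum over all exceptional indices is then at most $\bar r(\tau^{-s}+\gamma_i)\le2\bar r\tau^{-s}$. By (2.15) and (2.11),
$$w_{i+1}^s\ge(1+3\delta/4)^sw_i^s-2s\bar r^s\tau^{-s}\ge(1+\delta/2)^sw_i^s.$$

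Using (2.13), choose $n_{i+1}\ge n_i$, independently of the admissible sequence and of $N_{i+1}$, so that
$$2(w_{i+1}-u_{n_{i+1}})+\sum_{n\ge n_{i+1}}\|f^{i+1}_n\|\le\eta/2.$$
By Lemma 2.1(a),(c), the errors $\rho'_n=\|x^{i+1}_n-u_ne^{i+1}\|$ satisfy
$$\rho'_0=0,\qquad\rho'_{n+1}\le(1+L)\rho'_n+u_n\|A_{i+1}e^{i+1}\|.$$
The time $n_{i+1}$ is already fixed, and $\|A_{i+1}e^{i+1}\|\to0$ as $N_{i+1}\to\infty$. We can therefore choose $N_{i+1}$ with $\gamma_{i+1}\le\gamma_0$ and $\rho'_{n_{i+1}}\le\eta/2$ for all admissible sequences. This proves (2.14) for $i+1$.

Consequently, $\|x_{n_m}\|\ge\frac12(1+\delta/2)^{m-1}-\eta$. Taking $m$ large and $\bar n=n_m$ completes the proof. $\square$

## 3 Iterative Methods and Convergence Results

We begin with the forward iteration, which is Mann's iteration for $I-B$ when the steps lie in $[0,1]$.

**Algorithm 3.1.** Given $x_0\in C$ and a bounded sequence of steps $\lambda_n\ge0$, set
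$$x_{n+1}=x_n-\lambda_nBx_n,\qquad n\ge0.$$

Part (a) of the following theorem is the known consequence of (1.3). Part (b) is our main result. We use the convention $2\alpha/\infty=0$.

**Theorem 3.1.** *Let $X$ be a nonzero real Banach space, let $\alpha>0$, and put $\lambda_c=2\alpha/S(X)$.*

(a) *Let $C\subset\ell_2(X)$ be closed and convex, and let $B:C\to\ell_2(X)$ be $\alpha$-inverse-strongly accretive with a zero. If $\lambda_n\le\lambda_c$ for all $n$, then every sequence in $C$ generated by Algorithm 3.1 is bounded.*

(b) *There are a closed linear subspace $C\subset\ell_2(X)$, a positively homogeneous $\alpha$-inverse-strongly accretive mapping $B:C\to C$ whose only zero is $0$, a point $x_0\in C$, and positive integers $\bar n_1<\bar n_2<\cdots$ with the following property. For every bounded step sequence with $\liminf_n\lambda_n>\lambda_c$, Algorithm 3.1 satisfies*
$$\|x_{\bar n_k}\|\ge2^k\quad\text{for all sufficiently large }k. \tag{3.1}$$
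*If $X$ is a regular plane, one can take $C=\ell_2(X)$.*

*Proof.* (a) If $S(X)=\infty$, all steps vanish. Otherwise (1.3) shows that the distance from $x_n$ to a zero is nonincreasing.

(b) If $\dim X=1$, we may replace $X$ by the Euclidean plane. So assume $\dim X\ge2$.

We first transfer Proposition 2.1 to subspaces of finite $\ell_2$-sums of $X$. Given $\lambda_*>\lambda_c$, choose a plane $F_0\subset X$ with $S(F_0)>2\alpha/\lambda_*$, and identify it with $\mathbb R^2$. Let $R_\theta$ be rotation through $\theta$, and let $|\cdot|$ be the Euclidean norm. For a smooth probability density $\varrho$ on the circle and $\eta>0$, set
$$\|x\|_F^2=\int\|R_\theta x\|_{F_0}^2\,\varrho(\theta)\,d\theta+\eta|x|^2. \tag{3.2}$$
The integral is convex in $x$, and polar coordinates show that it is smooth away from $0$. Thus $F$ is a regular plane. As $\varrho$ concentrates at $0$ and $\eta\to0$, this norm tends to that of $F_0$. We may therefore arrange $S(F)>2\alpha/\lambda_*$ and apply Proposition 2.1, obtaining $Z$ and $B$.

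Now replace the integral in (3.2) by Riemann sums. The resulting planes embed isometrically in finite $\ell_2$-sums of $X$, the Euclidean term being supplied by two lines. They induce norms $\|\cdot\|_l$ on $Z$ that converge to its original norm uniformly on bounded sets.

The duality functionals of these norms converge to $j$, uniformly on the unit sphere of $Z$. This follows by compactness, because every limit of subgradients of $\frac12\|\cdot\|_l^2$ at convergent points is a subgradient of the smooth function $\frac12\|\cdot\|^2$. Since $B$ is Lipschitz and $c_*>0$, Proposition 2.1(a) implies (1.1) for $\|\cdot\|_l$ when $l$ is large. The iterates do not depend on the norm. Hence arbitrarily large amplification occurs in a subspace of a finite $\ell_2$-sum of $X$.

Put $\bar n_0=0$. For $k=1,2,\dots$, apply this construction with
$$\lambda_*=\lambda_c+1/k,\qquad\lambda^*=\lambda_c+k,\qquad n_1=\bar n_{k-1}+1.$$
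Taking $R$ large and using homogeneity, we obtain spaces $Z_k$, mappings $B^{(k)}$, starting points $z_k$ with $\|z_k\|\le2^{-k}$, and times $\bar n_k>\bar n_{k-1}$. For every sequence admissible at stage $k$, the iterate at time $\bar n_k$ has norm at least $2^k$.

Let $C\subset\ell_2(X)$ be the $\ell_2$-sum of the $Z_k$, let $B$ act as $B^{(k)}$ on $Z_k$, and let $x_0=(z_k)_k$. Each $B^{(k)}$ is $1/\alpha$-Lipschitz and has $0$ as its only zero. So $B$ maps $C$ into $C$ and has $0$ as its only zero. Summation gives (1.1).

A bounded step sequence with $\liminf\lambda_n>\lambda_c$ is admissible at every sufficiently late stage, which proves (3.1). If $X$ is a regular plane, we use $F=X$ without changing the norm. Then $C$ is isometric to $\ell_2(X)$. $\square$

Case (II) of the construction gives everywhere defined mappings on the classical spaces that [1, 2, 14] exclude.

**Theorem 3.2.** *Let $1<p<2$ and $\alpha>0$, and let $Y=\ell_p$ or $Y=L_p[0,1]$. The conclusion of Theorem 3.1(b) holds with $C=Y$ and $\lambda_c=0$.*

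*Proof.* Apply Proposition 2.1 with $F=\ell_p^2$ and $s=p$, and form the $\ell_p$-sum of the spaces $Z_k$ as above. This sum is isometric to $\ell_p$. In terms of $J$, condition (1.1) reads
$$\langle\Delta B,J\Delta x\rangle\ge\alpha\|\Delta B\|^2\|\Delta x\|^{p-2},$$
and (2.2) shows that it passes to $\ell_p$-sums. This proves the assertion for $\ell_p$.

The space $L_p[0,1]$ is isometric to $L_p([0,1];\ell_p)$. Let $B$ act pointwise, start from the constant function $x_0$, and use the integral form of (2.2). $\square$

We next show that nonlinearity is essential. The closest earlier work known to us is that of Dungey [8], which links the semigroup estimate $\|Be^{-tB}\|=O(t^{-1/2})$ with power-boundedness. Under (1.1) we obtain the full range $\lambda<2\alpha$, with explicit constants.

**Theorem 3.3.** *Let $Y$ be any real Banach space, and let $B:Y\to Y$ be linear and $\alpha$-inverse-strongly accretive. Put $t=\sum_{k<n}\lambda_k$ and $\sigma=\sum_{k<n}\lambda_k^2$. If $\sigma<2\alpha t$, then Algorithm 3.1 satisfies*
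$$\|x_n\|^2\le\frac{2\alpha t}{2\alpha t-\sigma}\|x_0\|^2,\qquad\|Bx_n\|^2\le\frac{2\alpha t}{(2\alpha t-\sigma)^2}\|x_0\|^2.$$
*In particular, $\sup_n\|(I-\lambda B)^n\|\le(1-\lambda/(2\alpha))^{-1/2}$ for $0<\lambda<2\alpha$.*

*Proof.* Put $g_k(u)=\|B^ke^{-uB}x_0\|^2$. These functions are locally Lipschitz. At a point of differentiability, the derivative of the squared norm along a $C^1$ curve can be computed with any duality functional. Hence (1.1) gives $g_k'\le-2\alpha g_{k+1}$ almost everywhere.

By telescoping, each partial sum of $\sum_k(2\alpha u)^kg_k(u)/k!$ is nonincreasing in $u$. Therefore
$$\sum_{k\ge0}\frac{(2\alpha t)^k}{k!}\,g_k(t)\le\|x_0\|^2.$$
Let $f(z)=\sum_ka_kz^k$ be entire with real coefficients. The Cauchy–Schwarz inequality and the standard formula for the Fock norm give
$$\|f(B)e^{-tB}x_0\|^2\le\|x_0\|^2\sum_k\frac{a_k^2\,k!}{(2\alpha t)^k}=\|x_0\|^2\,\frac{2\alpha t}{\pi}\int_{\mathbb C}|f(z)|^2e^{-2\alpha t|z|^2}\,dm(z),$$
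where $m$ is area measure.

Take $f(z)=e^{tz}\prod_{k<n}(1-\lambda_kz)$, so that $f(B)e^{-tB}x_0=x_n$. Since $|1-\lambda z|^2\le\exp(-2\lambda\operatorname{Re}z+\lambda^2|z|^2)$, we have $|f(z)|^2\le e^{\sigma|z|^2}$. Applying the preceding estimate to $f(z)$ and to $zf(z)$ proves both bounds. $\square$

The example $B=I/\alpha$ shows that $2\alpha$ cannot be increased.

We now return to GSNVI (1.2) and the explicit method of [1, Algorithm 4.3.2].

**Algorithm 3.2.** Let $\Pi_C$ be a sunny nonexpansive retraction onto $C$, and put $G=\Pi_C(I-\lambda B_1)\Pi_C(I-\mu B_2)$. For a strongly accretive, strictly pseudo-contractive mapping $V$, set
$$x_{n+1}=b_nx_n+c_nGx_n+(1-b_n-c_n)\Pi_C(I-a_nV)Gx_n.$$

The conditions in [1, Theorem 4.3.2] allow $V=I$, any constant $b_n=b\in(0,1)$, $c_n=0$, and any $a_n\in(0,1)$ with $a_n\to0$ and $\sum a_n=\infty$. The restrictions on the space and on $\lambda$ are needed for this anchored method as well.

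**Corollary 3.1.** *Let $Y$ be $\ell_2(F)$ for a regular plane $F$, or let $Y$ be $\ell_p$ or $L_p[0,1]$ with $1<p<2$. Let $\alpha>0$, $C=Y$, $V=I$ and $B_2=0$. There is an $\alpha$-inverse-strongly accretive $B_1:Y\to Y$ such that, for every $\lambda>2\alpha/S(Y)$, GSNVI (1.2) has the unique solution $(0,0)$, but Algorithm 3.2 has an unbounded orbit for some parameters allowed above.*

*Proof.* Take $B_1=B$ and $x_0$ from Theorem 3.1 or 3.2. System (1.2) reduces to $y^*=x^*$ and $Bx^*=0$.

Choose $b\in(0,1)$ with $(1-b)\lambda>2\alpha/S(Y)$. Put $b_n=b$, $c_n=0$, $\bar n_0=0$ and
$$a_n=\frac1{(k+1)(\bar n_k-\bar n_{k-1})}\qquad(\bar n_{k-1}\le n<\bar n_k).$$
Then $a_n\to0$ and $\sum a_n=\infty$. The algorithm becomes $x_{n+1}=\theta_n(x_n-\lambda_nBx_n)$, where
$$\theta_n=1-(1-b)a_n,\qquad\lambda_n=\frac{(1-b)(1-a_n)\lambda}{\theta_n}\longrightarrow(1-b)\lambda.$$
By homogeneity, $x_n$ is $\prod_{i<n}\theta_i$ times the corresponding iterate of Algorithm 3.1. At $n=\bar n_k$, this product is at least $\prod_{l=1}^k(1-\frac1{l+1})=\frac1{k+1}$. So (3.1) gives $\|x_{\bar n_k}\|\ge2^k/(k+1)$ for large $k$. $\square$

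The spaces $\ell_2(F)$ in this corollary are uniformly convex and 2-uniformly smooth, so they satisfy the geometric hypotheses of [1].

**Corollary 3.2.** *For a nonzero real Banach space $X$, the following are equivalent:*

(i) *$X$ is 2-uniformly smooth;*

(ii) *for every closed convex $C\subset\ell_2(X)$ and every strict pseudo-contraction $T:C\to C$ with a fixed point, there is $\lambda\in(0,1)$ such that all orbits of $(1-\lambda)I+\lambda T$ are bounded.*

*Proof.* Theorem 3.1(a) shows that (i) implies (ii). If (i) fails, then $\lambda_c=0$, and $T=I-B$ from Theorem 3.1(b) violates (ii). $\square$

**Remark 3.1.** Since $L_2([0,1];X)$ contains $\ell_2(X)$ isometrically and has the same constant $S$, it has the same threshold. For $X=L_p[0,1]$ with $2\le p<\infty$, this threshold is $2\alpha/(p-1)$. For $X=\ell_p^2$ with $1<p<2$, it is zero, although $\ell_2(X)$ is uniformly convex, uniformly smooth and $2^{1/p-1/2}$-isomorphic to Hilbert space. Since weakly convergent sequences are bounded, the Marino–Xu theorem fails for every constant step in spaces arbitrarily close to Hilbert space.

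**Remark 3.2.** Theorem 3.1 concerns boundedness of the iterates in $\ell_2(X)$. We have not determined the threshold in $X$ itself for every $X$, for instance in $L_p$ with $p>2$. Nor have we determined the range of steps for which the residuals $Bx_n$ of a nonlinear mapping must tend to zero.
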